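# Learning Residual Automata from Any Prime Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time algorithm that identifies the canonical residual automaton (*RFSA*) of every regular language from any sample that contains a *prime table* of the language. Such a table is built from one word for each prime left quotient and one for each prime right quotient. It has $O(|\Sigma|JJ')$ words, where $J$ and $J'$ are the numbers of states of the canonical *RFSAs* of the language and of its reversal. This can be exponentially less than the size of the minimum *DFA*. The representatives may be chosen in any way, and the algorithm is not told which they are. It labels the missing words by semidefinite programming, without locating the table. The bound counts words and not their lengths, and the running time is a polynomial of high degree.

**Keywords:** *RFSA* learning, Characteristic sets, Semidefinite programming.

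## 1 Introduction

Gold [12] showed that a regular language can be recovered in polynomial time from a table of labelled words, built from one representative for each state of its minimum *DFA*. The guarantee depends on an agreement: the learner has to meet those representatives before any equivalent word. The characteristic sets of *RPNI* [21] rest on a similar agreement, and the role of the order in state merging was studied in [16] and [10].

García, Vázquez de Parga, López and Ruiz [11] observed that the representatives can be chosen in exponentially many ways. Their merging algorithm is guaranteed to succeed when its order fits the choice present in the sample, so they run it with many orders and let the resulting team of automata vote. They tested these teams on targets given by *DFAs*, *NFAs* and regular expressions. Two difficulties meet in that work:

- The learner does not know which representatives the sample contains.
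- The guarantees are measured by the minimum *DFA*, which may be exponentially larger than a nondeterministic description of the target.

The second difficulty cannot be removed completely, since *NFAs* have no characteristic sets of polynomial total length [15]. Denis, Lemay and Terlutte [7] introduced *RFSAs*, nondeterministic automata that have a canonical form. However, the general bounds known for their algorithm DeLeTe2 [8] and for the query algorithm NL\* [6] are still stated in terms of the minimum *DFA*. Latteux et al. [18] learn from positive data two subclasses of the *RFSAs* whose reversal is also an *RFSA*. Methods for weighted automata [3] replace the number of states by a matrix rank, which can also be exponential for small *RFSAs*.

In this paper we address both difficulties with one algorithm. Let $J$ and $J'$ be the numbers of states of the canonical *RFSAs* of a regular language $L$ and of its reversal. Choose arbitrarily one word for each prime left quotient of $L$ and one for each prime right quotient, and add the empty word to both sets. Calling them $X$ and $Y$, we prove that the labelled set

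$$X\,(\Sigma\cup\{\lambda\})\,Y$$

is characteristic for a single polynomial time algorithm, which outputs the canonical *RFSA* (Theorem 1). This set has at most $(|\Sigma|+1)(J+1)(J'+1)$ words. As far as we know, such a bound was not available even for one fixed choice of $X$ and $Y$. The bound concerns the number of words, whose lengths depend on the representatives. It is exponentially better than Gold's for some languages and exponentially worse for others.

Two natural approaches to this result fail. Deciding whether the sample contains such a set is NP-hard when the alphabet is part of the input. Under standard cryptographic assumptions, there is also no query algorithm polynomial in $J$ and $J'$ that could be simulated on the sample. Both facts are proved in Section 6.

We proceed instead by associating a directed graph with the sample. If a word is correctly declared positive, the enlarged graph maps homomorphically into the old one. If it is wrongly declared positive and the neighbouring entries are known, no such map exists. Our main technical result is that a fixed level of the Lasserre hierarchy [17, 2] tells these two cases apart. For complete graphs this phenomenon is the separation of cliques from colourings by the Lovász number [19]. For the general case we iterate a solution of the relaxation and weigh preimages with an almost stationary distribution. The idea of such weights comes from Friedman's work on road colouring [9].

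## 2 Definitions and Notation

We write $\Sigma$ for a finite alphabet and $\lambda$ for the empty word. The sets of prefixes and suffixes of the words of a set $D$ are $\mathrm{Pr}(D)$ and $\mathrm{Suf}(D)$.

The *left quotients* of a language $L$ are the sets $x^{-1}L=\{y: xy\in L\}$, and its *right quotients* are the sets $Ly^{-1}=\{x: xy\in L\}$. A left quotient is *prime* if it is not the union of the left quotients strictly contained in it. In particular, the empty set is not prime. Prime right quotients are defined in the same way. A regular language has finitely many quotients, so each one is the union of the prime quotients of the same side that it contains. We denote by $J$ and $J'$ the numbers of prime left and right quotients.

The *canonical RFSA* of a regular language $L$ has the prime left quotients as states. A state $r$ is initial if $r\subseteq L$ and final if $\lambda\in r$. There is a transition from $r$ to $r'$ on $a$ if $r'\subseteq a^{-1}r$. This automaton accepts $L$ [7]. It has $J$ states, and the canonical *RFSA* of the reversal of $L$ has $J'$ states.

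A *sample* is a pair $(D_+,D_-)$ of disjoint finite sets of words, and we put $D=D_+\cup D_-$. It is a sample *of* $L$ if $D_+\subseteq L$ and $D_-\cap L=\emptyset$. A sample of $L$ is *characteristic* for an algorithm if the algorithm returns the same automaton for $L$, up to isomorphism, on every sample of $L$ that contains it. Running times are measured in $|\Sigma|$ and the total length of the sample.

All graphs are directed, and $a\to a'$ denotes an arc. A *homomorphism* is a map between vertex sets that sends arcs to arcs. The subgraph of $H$ induced by $V$ is $H[V]$. The bracket $[\,\cdot\,]$ around a condition denotes its indicator.

## 3 Prime Tables

In this section we define the characteristic sets and reduce the labelling of a new word to a question about graphs. Restricting the membership matrix of a language to its prime rows and columns is a known construction, see [20].

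**Definition 1.** A *basis* of a regular language $L$ is a pair $(X,Y)$ of finite sets of words, both containing $\lambda$, such that every prime left quotient is $x^{-1}L$ for some $x\in X$ and every prime right quotient is $Ly^{-1}$ for some $y\in Y$. Its *prime table* is the set $X(\Sigma\cup\{\lambda\})Y$, labelled according to $L$.

The sets $X$ and $Y$ need not be closed under prefixes or suffixes. Every regular language has a basis with $|X|\le J+1$ and $|Y|\le J'+1$.

*Example 1.* Let $\Sigma=\{a,b\}$ and $L_k=\Sigma^*a\Sigma^{k-1}a\Sigma^*$. If $x\in L_k$, then $x^{-1}L_k=\Sigma^*$. Otherwise $x^{-1}L_k$ is the union of $L_k$ and the sets $\Sigma^{k-i}a\Sigma^*$, over those $i\le k$ for which the $i$-th letter from the end of $x$ is $a$. So

$$X=\{\lambda,\ a,\ ab,\ \dots,\ ab^{k-1},\ ab^{k-1}a\}$$

and the set of reversals of its words form a basis. The table has at most $3(k+2)^2$ words, of length at most $2k+3$.

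For $x,y\in\Sigma^k$, we have $xy\notin L_k$ exactly when $x$ and $y$ have no $a$ in a common position. The matrix of this relation is the $k$-th Kronecker power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which is invertible over every field. Hence every *DFA* for $L_k$ or its reversal has at least $2^k$ states. Every unambiguous automaton, and every weighted automaton over a field for the indicator of $L_k$, has at least $2^k-1$ states.

**Lemma 1.** *Let $(X,Y)$ be a basis of $L$ and let $xy\in L$.*

1. *There is $x'\in X$ with $x'y\in L$ and $x'^{-1}L\subseteq x^{-1}L$.*
2. *There is $y'\in Y$ with $xy'\in L$ and $Ly'^{-1}\subseteq Ly^{-1}$.*

*Proof.* The word $y$ belongs to $x^{-1}L$, and so to a prime left quotient contained in it. Take for $x'$ a representative of that quotient. The second item is symmetric. ∎

**Definition 2.** Let $D_+$ and $N$ be disjoint finite sets of words. The graph $G=G(D_+,N)$ has as vertices the pairs $(x,y)$ with $xy\in D_+$, and

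$$(x,y)\to(x',y')\quad\text{if and only if}\quad xy'\in N .$$

For a pair $z=(x,y)$ with $xy\notin D_+\cup N$, the graph $G+z$ is obtained by adding $z$ as a vertex, with arcs given by the same rule.

These graphs have no loops. The arc relation is a directed form of the one used for fooling sets [5].

**Definition 3.** Let $H$ be a graph without loops on $V\cup\{z\}$, where $V\neq\emptyset$ and $z\notin V$. The vertex $z$ is an *obstruction* in $H$ if, for every $v\in V$, at least one of the following holds:

- $v\to z$;
- there is $w\in V$ such that $z\to w$ and $w$ has the same out-neighbours as $v$.

**Proposition 1.** *Let $(D_+,D_-)$ be a sample of $L\ne\emptyset$ that contains the prime table of a basis $(X,Y)$. Let $N\supseteq D_-$ be finite and disjoint from $L$, and put*

$$G=G(D_+,N),\qquad V=\{(x',y')\in X\times Y: x'y'\in L\}.$$

*Then $V\neq\emptyset$ and there is a homomorphism from $G$ to $G[V]$. Moreover, for $z=(x,y)$ with $xy\notin D_+\cup N$:*

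1. *If $xy\in L$, there is a homomorphism from $G+z$ to $G[V]$.*
2. *If $xy\notin L$ and $(xY\cup Xy)\setminus L\subseteq N$, then $z$ is an obstruction in $(G+z)[V\cup\{z\}]$.*

*Proof.* Let $(s,t)$ be any pair with $st\in L$. Applying the two items of Lemma 1 in turn gives $(s',t')\in V$ with $s'^{-1}L\subseteq s^{-1}L$ and $Lt'^{-1}\subseteq Lt^{-1}$. In particular $V\neq\emptyset$. Fix such an image for every pair.

Suppose $(s_1,t_1)\to(s_2,t_2)$, so that $s_1t_2\notin L$. If $s_1't_2'$ were in $L$, the two inclusions would give first $s_1t_2'\in L$ and then $s_1t_2\in L$. So $s_1't_2'$ is a negative word of the table, and $(s_1',t_1')\to(s_2',t_2')$. This gives both homomorphisms.

For item 2, let $v=(x',y')\in V$. If $x'y\notin L$, then $x'y\in N$ and $v\to z$. Otherwise Lemma 1 gives $y''\in Y$ with $x'y''\in L$ and $Ly''^{-1}\subseteq Ly^{-1}$. Since $xy\notin L$, we have $xy''\notin L$, and so $xy''\in N$. Thus $w=(x',y'')\in V$ satisfies $z\to w$. It has the same out-neighbours as $v$, because these depend only on the first component. ∎

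If $z$ is an obstruction in $H$, there is no homomorphism from $H$ to $H[V]$. Indeed, some positive power $\psi$ of such a map would be idempotent. Put $v=\psi(z)$. If $v\to z$, applying $\psi$ gives the loop $v\to v$. Otherwise $z\to w$ gives $v\to\psi(w)$, hence $w\to\psi(w)$, and applying $\psi$ again gives a loop at $\psi(w)$.

The two cases of Proposition 1 are therefore distinguished by the existence of a homomorphism from $G+z$ to $G$. This test does not mention the basis. It remains to replace it by one that takes polynomial time.

## 4 A Semidefinite Program Detects Obstructions

Let $A$ and $B$ be nonempty finite sets. We denote by $\mathcal F_k$ the space of real functions of a map $\varphi:A\to B$ that is spanned by the products of at most $k$ indicators $[\varphi(a)=b]$. A weighted team of maps assigns an average value to each of these functions. We keep only two properties of such averages.

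**Definition 4.** A *pseudo-team* from $A$ to $B$ is a linear functional $\mathbb E$ on $\mathcal F_8$ such that $\mathbb E\,1=1$ and $\mathbb E\,p^2\ge0$ for all $p\in\mathcal F_4$. For graphs $H$ and $H'$ with vertex sets $A$ and $B$, the *defect* is

$$d(H,H')=\min_{\mathbb E}\ \sum_{a\to a'\text{ in }H}\mathbb E\,\big[(\varphi(a),\varphi(a'))\text{ is not an arc of }H'\big].$$

Pseudo-teams are the usual pseudo-expectations of degree 8 [2]. We use the following elementary facts.

**Events.** Call a $\{0,1\}$-valued function $\mu\in\mathcal F_4$ an *event*, and call $\mathbb E\mu$ its *weight*. Weights are nonnegative, because $\mu=\mu^2$. If an event $\mu'$ implies $\mu$, then $\mu-\mu'$ is an event, so $\mathbb E\mu'\le\mathbb E\mu\le1$. The Cauchy–Schwarz inequality $(\mathbb E\,pq)^2\le\mathbb E\,p^2\cdot\mathbb E\,q^2$ holds for $p,q\in\mathcal F_4$.

**Mixtures.** Evaluation at a true map is a pseudo-team. The pseudo-teams from $A$ to $B$ form a closed convex set, which is bounded by Cauchy–Schwarz. So countable mixtures of pseudo-teams are pseudo-teams, and the minimum above is attained.

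**Independent copies.** The tensor product of several pseudo-teams is nonnegative on the squares of the elements of $\mathcal F_4\otimes\dots\otimes\mathcal F_4$, because a Kronecker product of positive semidefinite matrices is positive semidefinite. The facts about events and the Cauchy–Schwarz inequality therefore hold in this space too.

**Composition.** For maps $\varphi:A\to B$ and $\psi:B\to C$ we have

$$[\psi\varphi(a)=c]=\sum_b[\varphi(a)=b]\,[\psi(b)=c].$$

So a function in $\mathcal F_k$ of $\psi\varphi$ is a function in $\mathcal F_k\otimes\mathcal F_k$ of $(\varphi,\psi)$. Applying the tensor product of two pseudo-teams to it defines a pseudo-team from $A$ to $C$, their *composition*.

**Pair matrices.** The *pair matrix* of a pseudo-team is

$$T\big((a,a'),(b,b')\big)=\mathbb E\,[\varphi(a)=b][\varphi(a')=b'],$$

where equal components are allowed. It is a stochastic matrix, and the pair matrix of a composition is the product of the pair matrices.

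**Proposition 2.** *The defect $d(H,H')$ can be computed with additive error $\eta$ in time polynomial in the sizes of the graphs and in $\log(1/\eta)$.*

*Proof.* We use the ellipsoid method [14]. Suppose a convex body has a polynomial time separation procedure, contains a given ball of radius $r$ and lies in a given ball of radius $r'$. Then a rational linear function can be minimized over it within $\eta$ in time polynomial in the size of the data, $\log(r'/r)$ and $\log(1/\eta)$.

Fix $b_0\in B$. The products of at most $k$ indicators $[\varphi(a)=b]$, with distinct arguments $a$ and with $b\neq b_0$, form a basis of $\mathcal F_k$. The product of two basis elements of $\mathcal F_4$ is zero or a basis element of $\mathcal F_8$. So a pseudo-team is described by its values on the polynomially many nonconstant basis elements. The only constraint is that an explicit matrix be positive semidefinite, and this can be separated in polynomial time. The values lie in $[-1,1]$.

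For the uniform distribution on all maps, that matrix is the Gram matrix of linearly independent functions. Its entries are multiples of $|B|^{-8}$ in $[0,1]$. If its order is $s$, its determinant is at least $|B|^{-8s}$, and its least eigenvalue is at least $(s|B|^8)^{-s}$. This provides an inner ball for which $\log(1/r)$ is polynomial. ∎

The argument at the end of Section 3 applies one map many times, which cannot be expressed in bounded degree. The next proof uses independent copies instead.

**Proposition 3.** *If $z$ is an obstruction in a graph $H$ on $V\cup\{z\}$ and $n=|V|+1$, then $d(H,H[V])>2^{-n^{60}}$.*

*Proof.* Put $\varepsilon=2^{-n^{60}}$ and $\delta=n^{-50}$, and recall that $n\ge2$. Suppose that some pseudo-team has value at most $\varepsilon$. Regard it as a pseudo-team $\Phi$ from $V\cup\{z\}$ to itself, and let $T$ be its pair matrix. One step of the Markov chain $T$ takes an arc to a non-arc with probability at most $\varepsilon$. Every event $[\varphi(u)=z]$ has weight zero.

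We write $\|\cdot\|$ for the largest absolute row sum of a matrix. This norm is submultiplicative and equals 1 on stochastic matrices.

**1. An almost idempotent mixture.** For $\alpha>0$ consider the pseudo-team

$$\Psi_\alpha=\sum_{k\ge0}\frac1{1+\alpha}\Big(\frac{\alpha}{1+\alpha}\Big)^k\,\Phi^k ,$$

where $\Phi^k$ is the $k$-fold composition and $\Phi^0$ is the identity. The mean of $k$ is $\alpha$. The pair matrix is $R(\alpha)=(I+\alpha(I-T))^{-1}$, and differentiation gives

$$\alpha R'(\alpha)=R(\alpha)^2-R(\alpha).$$

Each of the $n^4$ entries of $R(\alpha)$ takes values in $[0,1]$ and is a quotient of polynomials of degree at most $n^2$. It is thus monotone on each of at most $2n^2$ intervals that cover $(0,\infty)$, and its total variation is at most $2n^2$. Therefore

$$\int_0^\infty\|R(\alpha)^2-R(\alpha)\|\,\frac{d\alpha}{\alpha}\le 2n^6 .$$

It follows that $\|R(\alpha)^2-R(\alpha)\|\le\delta$ for some $\alpha$ with $\delta^{-1}\le\alpha\le\delta^{-1}e^{2n^6/\delta}$. Fix this $\alpha$ and write $R=R(\alpha)$. Then

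$$\|R^3-R\|\le2\delta,\qquad \alpha\varepsilon\le n^{50}e^{2n^{56}}2^{-n^{60}}\le\delta .$$

Let $K(u,v)=R((u,u),(v,v))$. Since $R$ sends diagonal pairs to diagonal pairs, $K$ is stochastic and $\|K^3-K\|\le2\delta$.

**2. Three kinds of light events.** From now on $\mathbb E$ is the tensor product of three copies of $\Psi_\alpha$. We call their maps $f$, $g$ and $h$, and $hgf$ means that $f$ is applied first. We claim:

- **(a)** For every vertex $u$, the event $f(u)=z$ has weight at most $\delta$.
- **(b)** For every arc $e$, the event that $g(e)$ is not an arc has weight at most $\delta$. The same holds for $h$.
- **(c)** For every pair of vertices $e$, the event that $hgf(e)$ is an arc and $f(e)$ is not has weight at most $4\delta$.

In (a) only the term $k=0$ contributes, and its coefficient is $1/(1+\alpha)\le\delta$. In (b), the chain $T$ leaves the set of arcs within $k$ steps with probability at most $k\varepsilon$, and the mean of this bound is $\alpha\varepsilon\le\delta$.

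For (c), the joint weights of $f(e)$, $gf(e)$ and $hgf(e)$ are the probabilities of the first three states $e_1,e_2,e_3$ of the chain $R$ started at $e$. Let $\mathcal A$ be the set of arcs. Then

$$\Pr(e_1\notin\mathcal A,\ e_3\in\mathcal A)=\Pr(e_3\in\mathcal A)-\Pr(e_1\in\mathcal A)+\Pr(e_1\in\mathcal A,\ e_3\notin\mathcal A).$$

The difference is at most $\|R^3-R\|\le2\delta$, and the last term is at most $2\delta$ by (b).

**3. The maps $h$ and $hgf$ have almost the same image.** Put $\pi(v)=\frac1n\sum_uK(u,v)$. This is a probability vector with $\|\pi K^2-\pi\|_1\le\|K^3-K\|\le2\delta$. For a vertex $t$, weigh its preimages under the two maps:

$$\beta_t=\sum_u\pi(u)\,[h(u)=t],\qquad \gamma_t=\sum_u\pi(u)\,[hgf(u)=t].$$

Expanding the products gives

$$\begin{aligned}
\mathbb E\,\beta_t^2&=\sum_{u,u'}\pi(u)\,\pi(u')\,R((u,u'),(t,t)),\\
\mathbb E\,\gamma_t^2&=\sum_{u,u'}\pi(u)\,\pi(u')\,R^3((u,u'),(t,t))\ \le\ \mathbb E\,\beta_t^2+2\delta,\\
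\mathbb E\,\beta_t\gamma_t&=\sum_{u,u'}\pi(u)\,(\pi K^2)(u')\,R((u,u'),(t,t))\ \ge\ \mathbb E\,\beta_t^2-2\delta .
\end{aligned}$$

Hence

$$\mathbb E\,(\beta_t-\gamma_t)^2\le6\delta. \tag{1}$$

**4. Extending an event.** Let $\mu$ be a product of indicators, at most two for each of $f,g,h$, with $\mathbb E\mu\ge\rho\ge1/(2n^7)$. Let $s$ be any vertex. We claim that there are vertices $u,v,p,q,t$ such that

$$\mu\cdot[g(s)=p]\,[h(p)=t]\cdot[f(u)=v]\,[g(v)=q]\,[h(q)=t] \tag{2}$$

has weight at least $\rho^2/(2n^7)$. All products in this step have at most four indicators for each map, so they are events.

First choose $p$ and $t$ so that $\mu'=\mu\,[g(s)=p][h(p)=t]$ has weight at least $\rho/n^2$. Then $\pi(p)\ge K(s,p)/n\ge\mathbb E\mu'/n$. Keeping only the term $u=p$ of $\beta_t$, we get

$$\mathbb E\,\mu'\beta_t\ \ge\ \pi(p)\,\mathbb E\mu'\ \ge\ \rho^2/n^5 .$$

By Cauchy–Schwarz and (1),

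$$|\mathbb E\,\mu'(\beta_t-\gamma_t)|\le\sqrt{6\delta}\le\frac1{8n^{19}}\le\frac{\rho^2}{2n^5}.$$

So $\mathbb E\,\mu'\gamma_t\ge\rho^2/(2n^5)$. Finally,

$$\gamma_t=\sum_u\pi(u)\sum_{v,q}[f(u)=v][g(v)=q][h(q)=t].$$

Averaging over $u$ and over the $n^2$ pairs $(v,q)$ proves the claim.

**5. The contradiction.** Apply step 4 with $\mu=1$ and $s=z$. We obtain an event $\mu_1$, of weight at least $1/(2n^7)>\delta$, which states that

$$g(z)=p,\quad h(p)=t,\quad f(u)=v,\quad g(v)=q,\quad h(q)=t .$$

An event cannot imply another of smaller weight. So $v\ne z$ by (a). If $v\to z$, then (b) gives first $q\to p$ and then the loop $t\to t$, which is impossible. Since $z$ is an obstruction, there is therefore a vertex $w$ with $z\to w$ and with the same out-neighbours as $v$.

Apply step 4 again, with $\mu=\mu_1$ and $s=w$. We obtain an event $\mu_2$, of weight at least $1/(8n^{21})>4\delta$, which states $\mu_1$ and also

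$$g(w)=p',\quad h(p')=t',\quad f(u')=v',\quad g(v')=q',\quad h(q')=t' .$$

From $z\to w$ and (b) we get $p\to p'$ and then $t\to t'$. The event $\mu_2$ implies that $f$ sends $(u,u')$ to $(v,v')$ and that $hgf$ sends it to the arc $(t,t')$. By (c), $v\to v'$. Hence $w\to v'$. Using (b) twice more, we get $p'\to q'$ and then $t'\to t'$. This is a loop, which is a contradiction. ∎

## 5 Table Completion Algorithm

Algorithm 1 maintains a set $N$ of words regarded as negative. It tentatively declares a missing word positive and measures the defect that results. If the defect is above a threshold, the word is added to $N$. When no more words can be added, the automaton is read from the completed matrix.

**Algorithm 1.** Table Completion$(D_+,D_-)$

```
Input:  A sample (D+, D−)
Output: An NFA consistent with the sample

 1: if D+ = ∅ then return the automaton with no states
 2: P := Pr(D);  U := P ∪ PΣ;  S := Suf(D);  N := D−
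 3: m := number of vertices of G(D+, N);  ε := 2^(−(m+1)^60)
 4: repeat
 5:    for (x, y) ∈ U × S with xy ∉ D+ ∪ N (in any order) do
 6:       G := G(D+, N)
 7:       compute d(G + (x, y), G) with error at most ε/3
 8:       if the computed value exceeds ε/2 then N := N ∪ {xy}
 9:    end for
10: until N has not changed
11: row(x) := {y ∈ S : xy ∉ N}, for every x ∈ U
12: Q := the rows of words of P that are not unions of
         strictly smaller rows of words of P
13: choose x_r ∈ P with row(x_r) = r, for every r ∈ Q
14: A := the NFA with states Q, in which r is initial if r ⊆ row(λ),
         r is final if λ ∈ r, and r goes to r' on a if r' ⊆ row(x_r a)
15: if A is consistent with (D+, D−) then return A
16: else return the prefix tree acceptor of D+
```

**Theorem 1.** *Algorithm 1 runs in polynomial time and returns an automaton consistent with its input. If the input is a sample of a regular language $L$ that contains the prime table of some basis of $L$, the output is isomorphic to the canonical RFSA of $L$.*

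*Proof.* The set $N$ grows at most $|U||S|$ times. The graphs have polynomial size and $\log(1/\varepsilon)$ is polynomial, so the time bound follows from Proposition 2. Lines 1, 15 and 16 ensure consistency.

Suppose that the sample contains the prime table of $(X,Y)$. The case $L=\emptyset$ is handled in line 1, so let $L\neq\emptyset$. Then $D_+\ne\emptyset$ by Proposition 1. Since $\lambda$ belongs to $X$ and to $Y$, we have $X\cup X\Sigma\subseteq P$ and $Y\cup\Sigma Y\subseteq S$.

1. *No word of $L$ is added to $N$.* Assume that $N\cap L=\emptyset$ so far, and that the pair $z=(x,y)$ under test has $xy\in L$. By Proposition 1 there is a homomorphism from $G+z$ to $G$. The defect is zero, and the computed value is at most $\varepsilon/3$.

2. *A completion rule holds at the end of the loop.* Call a word *settled* if it belongs to $L$ or to the final set $N$. We claim that if $(x,y)\in U\times S$ and all the words of $xY\cup Xy$ are settled, then $xy$ is settled.

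   Otherwise $z=(x,y)$ was tested in the last pass, during which $N$ did not change. By Proposition 1, $z$ is an obstruction in $H=(G+z)[V\cup\{z\}]$. Take any pseudo-team from $G+z$ to $G$. Compose it on one side with the inclusion of $H$ in $G+z$, and on the other with a homomorphism from $G$ to $G[V]=H[V]$. Neither operation increases the sum in Definition 4. By Proposition 3,

   $$d(G+z,G)\ \ge\ d(H,H[V])\ >\ 2^{-(|V|+1)^{60}}\ \ge\ \varepsilon .$$

   So $xy$ would have been added to $N$, a contradiction.

3. *Every word of $US$ is settled.* The words of the table are settled from the start.

   We first show that the words of $xY$ are settled for every $x\in U$, by induction on $|x|$. For $x=\lambda$ they are in the table. For $x=x'a$ and $y\in Y$, apply the rule to $(x',ay)$. The words of $x'Y$ are settled by induction, and those of $Xay$ are in the table.

   Next, the words of $Xy$ are settled for every $y\in S$, by induction on $|y|$. For $y=\lambda$ they are in the table. For $y=ay'$ and $x\in X$, apply the rule to $(xa,y')$.

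   The rule now applies to every pair of $U\times S$. Together with item 1, this gives $\mathrm{row}(x)=x^{-1}L\cap S$ for all $x\in U$.

4. *Intersection with $S$ loses no information.* Let $C$ and $C'$ be unions of left quotients, and let $y\in C\setminus C'$. Choose $x$ with $y\in x^{-1}L\subseteq C$. Lemma 1 gives $y'\in Y$ with $xy'\in L$ and $Ly'^{-1}\subseteq Ly^{-1}$. Then $y'\in C$. Every left quotient that contains $y'$ also contains $y$, so $y'\notin C'$. Thus $C\subseteq C'$ if and only if $C\cap S\subseteq C'\cap S$.

Since $P$ contains a representative of every prime left quotient, items 3 and 4 show that $Q$ corresponds bijectively to those quotients. The conditions of line 14 are then the ones that define the canonical *RFSA*. This automaton accepts $L$, so it is returned in line 15. ∎

*Example 2.* Consider $L_1=\Sigma^*aa\Sigma^*$ from Example 1, with $X=Y=\{\lambda,a,aa\}$. The word $bb$ is not in the table. Suppose it is not in the sample either, and let $z=(b,b)$. The vertices of $V$ with first component $\lambda$ or $a$ have an arc to $z$, because $b$ and $ab$ are negative. For those with first component $aa$ we can take $w=(aa,\lambda)$, because $b$ is negative. So $z$ is an obstruction, and $bb$ is added to $N$, whatever other correctly labelled words the sample contains.

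**Corollary 1.** *Every regular language has a characteristic set for Algorithm 1 with at most $(|\Sigma|+1)(J+1)(J'+1)$ words. If all its prime left and right quotients have representatives of length at most $\ell$, these words can be taken of length at most $2\ell+1$.*

In particular, Algorithm 1 identifies all regular languages in the limit. Theorem 1 also shows that two regular languages are equal if they agree on a prime table of each. For *DFAs*, statements of this kind link inference with conformance testing [4].

## 6 Comparison with Other Methods

Example 1 shows that a prime table can be exponentially smaller than the minimum *DFA*. On such a table no *DFA* obtained by merging states of the prefix tree can be correct, since the tree has too few states.

The comparison can also go the other way. Consider a *DFA* with $2k$ states, $k$ of them final, whose letters generate all permutations of the states. Its right quotients correspond to the subsets of size $k$. They are pairwise incomparable, so $J'=\binom{2k}{k}$. For this language Gold's sets are much smaller than prime tables.

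We now justify the two negative statements of the introduction. The first concerns searching for the basis.

**Proposition 4.** *When the alphabet is part of the input, it is NP-hard to decide whether a given sample of a given finite language contains a prime table of that language.*

*Proof.* We reduce from the problem of deciding whether a nonempty simple undirected graph has a clique of size $k$. Let $W_1,\dots,W_{2k}$ be disjoint copies of its vertex set. Use their elements as letters, together with new letters $c_i,d_i$, and put

$$L=\bigcup_{i\le2k}W_i\,c_i\,d_i\,W_i .$$

Let $i,j\le k$, $u\in W_i$ and $v\in W_{k+j}$. The word $uc_id_{k+j}v$ is *forbidden* if $i=j$ and $u,v$ are copies of different vertices, or if $i\neq j$ and $u,v$ are not copies of adjacent vertices. The sample consists of all words of length at most 9 that are not forbidden, labelled according to $L$.

Given a clique, let $e_i\in W_i$ and $e_{k+i}\in W_{k+i}$ be the copies of its $i$-th vertex. The prefixes and the suffixes of the $2k$ words $e_ic_id_ie_i$ represent all nonempty quotients, so they form a basis $(X,Y)$. Its table has words of length at most 9. Suppose that $uc_id_{k+j}v=xay$ with $x\in X$, $y\in Y$ and $a\in\Sigma\cup\{\lambda\}$. Neither $x$ nor $y$ contains $c_id_{k+j}$, so both have length at most 2 and both are nonempty. Hence $u=e_i$ and $v=e_{k+j}$, and the word is not forbidden.

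Conversely, the left quotient $d_iW_i$ is prime, and its only representatives are the words of $W_ic_i$. By this and the symmetric fact, every basis contains words $u_ic_i\in X$ and $d_{k+j}v_j\in Y$, with $u_i\in W_i$ and $v_j\in W_{k+j}$, for all $i,j\le k$. If none of their products is forbidden, the $u_i$ are copies of the vertices of a clique. ∎

The second statement concerns the usual way of obtaining characteristic sets, which is to simulate a query algorithm on the sample [13]. Angluin and Kharitonov [1] proved that *NFAs* cannot be learned in polynomial time from membership and equivalence queries if any one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

**Proposition 5.** *Suppose that, over each alphabet, a deterministic algorithm learns every regular language from membership queries and equivalence queries with NFAs, in time polynomial in $J$, $J'$ and the length of the longest counterexample. Then NFAs can be learned from the same queries in polynomial time.*

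*Proof.* Let $\mathcal A$ be an *NFA* over $\Sigma$ with states $q_1,\dots,q_n$. Let $0,1,2,3$ be new letters and let $\omega\in\{0,1\}^k$. Add a new initial state and a path from it labelled $\omega0^n$. For $1\le i\le n$, add a transition on $1$ from the state reached by $\omega0^i$ to $q_i$. Add also the mirror image of this construction, ending in a new final state and written with $2,3$ in place of $0,1$.

The resulting language $L_\omega$ satisfies $L_\omega\cap\Sigma^*=L(\mathcal A)$. Each of its other words begins with $\omega$ or ends with the mirror image of $\omega$. Every state except the new initial one is the only state reached by some word. The quotient by any nonempty word is a union of the quotients by those words, so $J\le3n+2k+2$. The same bound holds for $J'$ by symmetry.

Run the assumed algorithm over the enlarged alphabet. Answer "no" to membership queries that contain a new letter, and forward the others to the teacher for $\mathcal A$. Forward each equivalence query after deleting its transitions on new letters, and stop if it is accepted. This run does not depend on $\omega$ or $k$.

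Let $t$ be the time bound for the above values of $J,J'$ and the counterexamples received. We have $2^k>2(t+1)$ for some $k$ logarithmic in $n$ and the length of those counterexamples. Each membership query excludes at most two words $\omega$, so the answers given in the first $t+1$ steps are all correct for some $L_\omega$. Within $t$ steps the algorithm has therefore been stopped or has proposed an automaton for $L_\omega$. In both cases we obtain an automaton for $L(\mathcal A)$. ∎

## 7 Conclusions

We have shown that every prime table of every regular language is a characteristic set for one polynomial time algorithm, which outputs the canonical *RFSA*. No order has to be agreed or guessed. The number of words needed is polynomial in the sizes of the canonical *RFSAs* of the language and its reversal. Under the assumptions of [1], deterministic polynomial time query learning is impossible for that measure of size.

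The algorithm is not practical, because its semidefinite programs are large and are solved to high precision. We do not know whether a much smaller relaxation, or a combinatorial method, has the same guarantee. We also leave open whether the dependence on $J'$ can be avoided by some other family of characteristic sets.
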